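\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\UE}{\widehat U}
\newcommand{\RU}{\mathbf U}
\newcommand{\RY}{\mathbf Y}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{Deconvolution of a binary-input integrator with $n$ surviving states: ergodicity and the sharp gap from the causal optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrator driven by independent fair bits is observed in white Gaussian noise of fixed variance $\sigma^2$. Its input is decoded without delay by a BCJR recursion that keeps the $n$ most probable states. Fagnani and Fosson proved that the mean and conditional bit error rates converge when $n=1,2$. We prove this for every $n$, with rates, and for the optimal causal decoder. We then show that the limiting excess over the optimum is $\exp(-n^3/(24\sigma^2)-b(\sigma)n^2+O(n))$ as $n\to\infty$, with $b(\sigma)$ explicit. No other rule for moving and weighting a window of $n$ consecutive trellis states improves the cubic term, nor the quadratic term when $\sigma^2\le 1/\log 2$.
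\end{abstract}

\section{Introduction}
Recovering the input of a linear system from noisy samples of its output is an ill-posed problem. When the input takes finitely many values, it can be treated as a decoding problem. Fagnani and Fosson \cite{FF10} did this for an integrator driven by independent fair bits and observed in white Gaussian noise. The best decoder without delay is the forward part of the BCJR algorithm \cite{BCJR}, whose memory grows linearly with time. They proposed to keep only the $n$ most probable states, and analysed $n=1$ and $n=2$. Their main theorems say that, in these two cases, the bit error rate (BER) converges and the BER conditioned on the input has the same limit for almost every input. The comparison with the optimum was made by simulation.

This programme is continued in \cite{FF15}, where the distribution of an error function is shown to converge for a jump linear system, and in \cite{Fos}, where the one-state decoder is applied to fault detection. (Our description of \cite{FF15} rests on its abstract.) Reduced BCJR algorithms are also standard in communications \cite{FA,CFR}. In filtering theory, qualitative stability under informative observations is proved in \cite{vH}, log-concavity is used to obtain contraction in \cite{Whi}, and time-uniform approximation by truncated filters is studied in \cite{CLM}. We know of no earlier analysis of the decoder of \cite{FF10} for general $n$, and of no estimate of its distance from the optimum.

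We address both questions, for the model of \cite{FF10} with zero delay and any fixed noise variance $\sigma^2>0$. Theorem \ref{th:ber} extends their convergence theorems to every $n\le\infty$ and adds rates. Let $p_n$ be the limiting BER, so that $p_\infty$ is the causal optimum. Our main result, Theorem \ref{th:gap}, is
\[
\log(p_n-p_\infty)=-\frac1{\sigma^2}\left(\frac{n^3}{24}+\frac{1+4\kappa}{16}\,n^2\right)+O(n),
\]
where $\kappa=\kappa(\sigma)$ solves the scalar equation (\ref{kappa}). An excess BER $\delta$ thus requires asymptotically $(24\sigma^2\log(1/\delta))^{1/3}$ states as $\delta\to0$. Theorem \ref{th:window} is a converse for all decoders that follow a window of $n$ consecutive states.

The two terms have different origins. Two paths of the trellis need $n$ steps to drift $n$ states apart, and confusing them has probability about $\exp(-\sum_{i\le n}i^2/(8\sigma^2))$. This is the probability of discarding the true state. The dominant way for the loss to affect a decision is a subsequent run of equal bits, whose length is of order $n^2$.

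Section 2 describes the model and Section 3 the algorithms. Section 4 states and proves the theorems. The technical lemmas are proved in the Appendix.

\subsection{Notation}
Logarithms are natural. We put $\lambda=1/\sigma^2$ and $g_y(i)=e^{-\lambda(y-i)^2/2}$, and write $\gamma$ for the $\mathcal N(0,\sigma^2)$ density. For a function $\mu$ on $\Z$, $\|\mu\|$ is its $\ell^1$ norm and
\[
\mu^*(i)=\mu(i)+\mu(i-1).
\]
The \emph{states} of a probability vector $\mu$ are the points of its support, $m(\mu)$ is its smallest maximizer, and $\delta_x$ is the unit mass at $x$. The function $\psi$ is the piecewise linear interpolation of $i\mapsto i^2$, $i\in\Z$. Positive constants $C,c$ may change from line to line. They depend only on $\sigma$ and on parameters declared fixed; dependence on $n$ is shown by a subscript.

\section{Statement of the problem}
\subsection{The deconvolution problem}
As in \cite{FF10}, the sampling time is $1$ and the following assumptions hold throughout.
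\begin{assumption}
The bits $\RU=(U_0,U_1,\dots)$ are independent and uniform on $\{0,1\}$. The state satisfies $X_0=0$ and $X_{k+1}=X_k+U_k$.
\end{assumption}
\begin{assumption}
The observations are $Y_k=X_k+N_k$, $k\ge1$, where the $N_k$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the input.
\end{assumption}
Let $\RY_1^k=(Y_1,\dots,Y_k)$, and let $\F_k$ be generated by $X_0,\dots,X_k$ and $\RY_1^k$. In the proofs we also use the laws $\Prob_x$ and $\Prob_\mu$, under which $X_0=x$ and $X_0\sim\mu$ respectively. The \emph{reflection} $(X_k,Y_k)\mapsto(k-X_k,k-Y_k)$ preserves the model and exchanges zeros and ones.

\subsection{Error evaluation}
A causal decoder produces $\UE_k\in\{0,1\}$ from $\RY_1^{k+1}$. Its empirical error rate, BER and conditional BER over $K$ bits are
\[
R_K=\frac1K\sum_{k=0}^{K-1}\ind_{\{\UE_k\ne U_k\}},\qquad \Prob_b(e)=\E R_K,\qquad \Prob_b(e|\RU)=\E(R_K|\RU).
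\]

\subsection{The causal BCJR algorithm}
The law $\pi_k$ of $X_k$ given $\RY_1^k$ satisfies $\pi_k\propto g_{Y_k}\pi_{k-1}^*$. We call this recursion, from any initial vector, the \emph{exact filter}. Put
\[
\varphi_\mu(y)=\frac12\sum_i\mu(i)\big[\gamma(y-i-1)-\gamma(y-i)\big].
\]
Given $\RY_1^k$, the function $\varphi_{\pi_k}$ is the difference of the joint densities of $(U_k=1,Y_{k+1})$ and $(U_k=0,Y_{k+1})$. The optimal causal decoder therefore outputs $1$ when $\varphi_{\pi_k}(Y_{k+1})>0$. The error probability of any other causal decoder at time $k$ exceeds the optimal one by
\begin{equation}\label{excess}
\E\int_{\mathcal D_k}|\varphi_{\pi_k}(y)|\,dy,
\end{equation}
where $\mathcal D_k$ is the set of values of $Y_{k+1}$ for which the two decoders disagree.

\section{Suboptimal causal decoding algorithms}
\subsection{The $n$ States algorithm}
Start from $\mu_0=\delta_0$. Given $\mu_k$ and $Y_{k+1}$:
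\begin{enumerate}
\item output $\UE_k=1$ if $\varphi_{\mu_k}(Y_{k+1})>0$, and $\UE_k=0$ otherwise;
\item compute the probability vector $\nu_{k+1}\propto g_{Y_{k+1}}\mu_k^*$;
\item if $\nu_{k+1}$ has $n+1$ states, discard the less probable of its two end states (the right one in case of a tie); normalize to obtain $\mu_{k+1}$.
\end{enumerate}
By Lemma \ref{order} below, $\nu_{k+1}$ is log-concave, so the survivors are its $n$ most probable states. For $n=1,2$ these are the algorithms of \cite{FF10}. For $n=\infty$ nothing is discarded and the decoder is optimal. We write $I_k$ for the support of $\mu_k$, and $p_{n,k}=\Prob(\UE_k\ne U_k)$. Ties have probability zero, so the algorithm commutes with the reflection almost surely.

\subsection{Window decoders}
An \emph{$n$-window decoder} is a causal decoder for which there are nonempty intervals $I_k$ of at most $n$ integers, determined by $\RY_1^k$, such that $I_{k+1}\subseteq I_k+\{0,1\}$ and
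\[
\UE_k=1\ \text{ if }Y_{k+1}>\max I_k+\tfrac12,\qquad \UE_k=0\ \text{ if }Y_{k+1}<\min I_k+\tfrac12 .
\]
The last condition holds whenever step 1 is applied to a probability vector on $I_k$. The class thus allows arbitrary weights, and arbitrary rules for choosing which end state to discard.

\section{Theoretic analysis}
Let $\kappa,\bar\kappa>0$ be the unique positive solutions of
\begin{equation}\label{kappa}
\kappa^2+\psi(\kappa)=2\sigma^2\log2,\qquad \bar\kappa^2+\bar\kappa=2\sigma^2\log 2 .
\end{equation}
They coincide when $\sigma^2\le1/\log2$. For $w\ge0$ put
\[
\Lambda_w(n)=\lambda\left(\frac{n^3}{24}+\frac{1+4w}{16}\,n^2\right).
\]

\begin{theorem}\label{th:ber}
For every $\sigma>0$ and $n\in\{1,2,\dots,\infty\}$ there is a number $p_n$ such that the $n$ States algorithm satisfies
\[
|p_{n,k}-p_n|\le C_ne^{-c_nk},\qquad \E\big(\Prob_b(e|\RU)-p_n\big)^2\le\E(R_K-p_n)^2\le C_n/K .
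\]
Moreover $R_K\to p_n$ almost surely, and $\Prob_b(e|\RU)\to p_n$ for almost every input.
\end{theorem}

\begin{theorem}\label{th:gap}
For every $\sigma>0$ there is $C$ such that, for all sufficiently large $n$,
\[
e^{-\Lambda_\kappa(n)-Cn}\le p_n-p_\infty\le e^{-\Lambda_\kappa(n)+Cn}.
\]
\end{theorem}

\begin{theorem}\label{th:window}
For every $\sigma>0$ there is $C$ such that, for all sufficiently large $n$, every $n$-window decoder satisfies
\[
\liminf_{K\to\infty}\Prob_b(e)\ge p_\infty+e^{-\Lambda_{\bar\kappa}(n)-Cn}.
\]
\end{theorem}

Among window decoders, the $n$ States algorithm therefore has the best cubic term for every $\sigma$. It also has the best quadratic term when the signal-to-noise ratio $1/\sigma^2$ is at least $\log2$ (about $-1.59$ dB). Below that ratio we do not determine the best quadratic term in the larger class.

\subsection{The stored vectors}
Let $\M$ be the smallest set of probability vectors that contains all $\delta_x$ and is closed, up to normalization, under $\mu\mapsto g_y\mu^*$ and under nonzero restriction to intervals. It contains every $\pi_k$, $\mu_k$ and $\nu_k$, and it is invariant under translations and under $i\mapsto-i$.

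For nonnegative functions on $\Z$, write $\mu\preceq\mu'$ if $\mu(j)\mu'(i)\le\mu(i)\mu'(j)$ whenever $i<j$. This is the likelihood ratio order, and we use its classical properties \cite{Kar}. Pointwise products of ordered pairs are ordered. If $\mu\preceq\mu'$, then $\mu^*\preceq\mu'^*$. For probability vectors, $\preceq$ implies the stochastic order. Finally, $\mu$ is log-concave with interval support if and only if $\mu\preceq\mu(\cdot-1)$.

\begin{lemma}\label{order}
Every element of $\M$ is log-concave. On elements of $\M$ with at most $n$ states, one step of the $n$ States algorithm with a common observation preserves $\preceq$.
\end{lemma}

The next inequality holds for every sequence of observations. For $w=0$ it is a midpoint inequality, in the spirit of the discrete Pr\'ekopa--Leindler inequality of \cite{KL}.

\begin{lemma}\label{curv}
Fix $w\ge0$. Let $\mu\in\M$, and let $f$ be the piecewise linear interpolation of $\log\mu$ on its support. For all states $a,b$ with $d=b-a\ge2w$,
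\begin{equation}\label{J}
f(b-w)+f\Big(\frac{a+b}2+w\Big)-\frac32f(b)-\frac12f(a)\ge\Lambda_w(d)-C(d+1).
\end{equation}
In particular, there is $\eta>0$ such that every $\mu\in\M$ satisfies
\begin{equation}\label{tail}
\mu(i)\le Ce^{-c|i-m(\mu)|^3},\qquad \mu(m(\mu))\ge\eta .
\end{equation}
\end{lemma}

\begin{lemma}\label{thr}
Let $\mu,\pi\in\M$.
\begin{enumerate}
\item[(a)] The function $\varphi_\mu$ has a single zero $\theta(\mu)$, where it changes from negative to positive. Moreover $|\theta(\mu)-m(\mu)|\le C$, and $|\varphi_\mu(y)|\ge c|y-\theta(\mu)|$ for $|y-\theta(\mu)|\le1$.
\item[(b)] $\min\{1,|\theta(\mu)-\theta(\pi)|\}\le C\|\mu-\pi\|$.
\item[(c)] If $\mu\preceq\pi$, then $\theta(\mu)\le\theta(\pi)$.
\item[(d)] Fix $M$. If $\mu\preceq\pi$, all states of $\mu$ are less than an integer $x$, and $m(\pi)\ge x-M$, then $\theta(\pi)-\theta(\mu)\ge c\max_{i\ge x}\pi(i)$.
\end{enumerate}
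\end{lemma}

The functions $\varphi_\mu$ are uniformly Lipschitz. Hence (\ref{excess}) and part (a) give
\begin{equation}\label{quad}
c\,\E\Delta_k^2\le p_{n,k}-p_{\infty,k}\le C\,\E\Delta_k^2,\qquad \Delta_k=\min\{1,|\theta(\pi_k)-\theta(\mu_k)|\}.
\end{equation}

\subsection{Tracking and forgetting}
Put $D_k=m(\mu_k)-X_k$ and $V_k=e^{|D_k|}$.

\begin{lemma}\label{track}
Let $n\le\infty$. Start the algorithm from any $\mu_0\in\M$ with at most $n$ states, and the system from any $X_0=x$.
\begin{enumerate}
\item[(a)] $\min\{m(\mu_k)+1,Y_{k+1}-C\}\le m(\mu_{k+1})\le\max\{m(\mu_k),Y_{k+1}+C\}$.
\item[(b)] $\E V_k\le V_0+C$. If $V_0=1$, then $\Prob(D_k=0)\ge c$ for all large $k$.
\item[(c)] $\Prob(D_i\ne0\text{ for all }i\le k)\le CV_0e^{-ck}$.
\item[(d)] Let $n<\infty$, and take an independent copy of system and decoder, with any such initial data and with variables $D'_k,V'_k$. The first time $\tau$ at which $D_\tau\le-n$ and $D'_\tau\ge n$ satisfies $\Prob(\tau>k)\le C_n(V_0+V_0')e^{-c_nk}$.
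\end{enumerate}
\end{lemma}

Write $\pi_k^\mu$ for the exact filter started from $\mu$.

\begin{lemma}\label{stab}
For every $\mu\in\M$, $\ \E_\mu\|\pi_k^\mu-\pi_k^{\delta_{X_0}}\|\le Ce^{-ck}$.
\end{lemma}

\begin{lemma}\label{prune}
Let $2\kappa+2\le n<\infty$, and start the algorithm from $\mu\in\M$ with at most $n$ states. Put $W_k=\Prob_\mu(X_t\notin I_t\text{ for some }t\le k\mid\RY_1^k)$. Then $\|\mu_k-\pi_k^\mu\|\le2W_k$, and
\[
\E_\mu W_k\le k\,e^{-\lambda n^3/24+Cn},\qquad \E_\mu W_k^2\le(k+2)^Ce^{-\Lambda_\kappa(n)+Cn}.
\]
\end{lemma}

Lemma \ref{prune} treats the stored vector as the true prior. The next result removes this restriction by waiting until the most probable stored state is correct.

\begin{proposition}\label{comp}
Let $2\kappa+2\le n\le\infty$. Work under $\Prob_x$, with $\pi_0=\delta_x$. Start the algorithm at time $r$ from a vector $\mu_r\in\M$ that has at most $n$ states and is determined by $\RY_1^r$. For $k\ge r$,
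\[
\E\|\mu_k-\pi_k\|^2\le Ce^{-c(k-r)}\,\E V_r+(k-r+2)^Ce^{-\Lambda_\kappa(n)+Cn},
\]
where the last term is absent if $n=\infty$.
\end{proposition}
\begin{proof}
By Lemma \ref{track}(c), outside an event of probability $Ce^{-c(k-r)}\E V_r$ there is $i\in[r,(r+k)/2]$ with $D_i=0$. Fix such a deterministic $i$. Let $\pi'$ and $\pi''$ be the exact filters restarted at time $i$ from $\mu_i$ and $\delta_{X_i}$. Then
\[
\|\mu_k-\pi_k\|\le\|\mu_k-\pi'_k\|+\|\pi'_k-\pi''_k\|+\|\pi''_k-\pi_k\|.
\]
Given $\F_i$, on $\{D_i=0\}$ the future has law $\Prob_{m(\mu_i)}$, and by (\ref{tail})
\begin{equation}\label{dom}
\Prob_{m(\mu_i)}\le\eta^{-1}\Prob_{\mu_i}.
\end{equation}
On this event the second moments of the first two terms are therefore bounded by Lemmas \ref{prune} and \ref{stab}. The first term vanishes if $n=\infty$. For the third term, condition on $\RY_1^i$ and use Lemma \ref{stab} with prior $\pi_i$. All these norms are at most $2$. Summing over $i$ proves the claim.
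\end{proof}

\subsection{The mean and conditional BER}
\begin{proof}[Proof of Theorem \ref{th:ber}]
The centered vector $Z_k=\mu_k(\cdot+X_k)$ is a Markov process driven by the independent pairs $(U_k,N_{k+1})$. Put $V(z)=e^{|m(z)|}$. The error probability given $\F_k$ is $\overline q(Z_k)$, where
\[
\overline q(z)=\tfrac12\Prob\big(N_1>\theta(z)\big)+\tfrac12\Prob\big(N_1\le\theta(z)-1\big).
\]
We claim that, for any initial values $z,z'$,
\begin{equation}\label{forget}
\big|\E(\overline q(Z_k)|Z_0=z)-\E(\overline q(Z_k)|Z_0=z')\big|\le C_n\big(V(z)+V(z')\big)e^{-c_nk}.
\end{equation}

For $n<\infty$ we use the order coupling of Kamihigashi and Stachurski \cite{KS}. Run two copies independently until the time $\tau$ of Lemma \ref{track}(d). At that time the support of $Z_\tau$ lies to the left of that of $Z'_\tau$, so $Z_\tau\preceq Z'_\tau$. Afterwards drive both with the same variables, which preserves the order by Lemma \ref{order}. For every increasing $F$ with values in $[0,1]$ we get $\E F(Z_k)-\E F(Z'_k)\le\Prob(\tau>k)$. Exchanging the copies gives the opposite bound. By Lemma \ref{thr}(c), $\overline q$ is the sum of two bounded monotone functions, and (\ref{forget}) follows.

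For $n=\infty$, Lemma \ref{thr}(b) shows that $\overline q$ is Lipschitz on $\M$. Proposition \ref{comp} with $r=0$ compares each of the two processes with the one started from $\delta_0$, and again gives (\ref{forget}).

Take $z=\delta_0$ and average over $z'=Z_l$. Since $\sup_l\E V_l\le C$, we obtain $|p_{n,k}-p_{n,k+l}|\le C_ne^{-c_nk}$ for all $l$. So $p_n$ exists and the first estimate holds. By (\ref{forget}) again, for $l>k$,
\[
\big|\Prob(\UE_l\ne U_l|\F_{k+1})-p_n\big|\le C_nV_{k+1}e^{-c_n(l-k-1)}.
\]
The error indicator at time $k$ is $\F_{k+1}$-measurable. Expanding the square thus gives $\E(R_K-p_n)^2\le C_n/K$, and Jensen's inequality gives the conditional version. The Borel--Cantelli lemma yields almost sure convergence of $R_K$ and $\Prob_b(e|\RU)$ along the squares. Both are averages of terms in $[0,1]$, so they converge along all $K$.
\end{proof}

\subsection{The gap from the optimum}
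\begin{proof}[Proof of the upper bound in Theorem \ref{th:gap}]
Apply Proposition \ref{comp} with $r=k-n^4$, using $\E V_r\le C$. Then (\ref{quad}) and Lemma \ref{thr}(b) give
\[
p_{n,k}-p_{\infty,k}\le Ce^{-cn^4}+e^{-\Lambda_\kappa(n)+Cn}\qquad(k\ge n^4).
\]
Let $k\to\infty$.
\end{proof}

For the lower bounds we construct an event in two stages. Fix a time $s$, and put $\ell=m(\pi_s)$ and $t=s+n$. In the first stage the observations stay midway between the all-zero and the all-one paths issued from $\ell$:
\[
A_0=\Big\{\big(Y_{s+i}-\ell-\tfrac i2\big)_{i=1}^n\in\mathcal T\Big\},\qquad
\mathcal T=\Big\{z\in[-1,1]^n:\Big|\sum_iiz_i\Big|\le n\Big\}.
\]

\begin{lemma}\label{tube}
Fix $c'>0$. If $G\in\F_s$ and $\Prob(G)\ge c'$, then $\Prob(G\cap A_0)\ge e^{-Cn}$. On $A_0$,
\[
m(\pi_t)\le\ell+n/2+C,\qquad \pi_t(\ell+n)\ge e^{-\Lambda_0(n)-Cn}.
\]
\end{lemma}

A window of $n$ states cannot contain both $\ell$ and $\ell+n$. Up to reflection, it lies below $\ell+n$ at time $t$, and it can never again reach the all-one path. In the second stage the observations favour that path.

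\begin{lemma}\label{run}
Fix $w>0$, an integer $j\ge0$ and $\varepsilon\in(0,1/e]$, and put $T=\lceil n^2/(4w+4j+2)\rceil$. There is an integer $h=T+O(n)$, independent of $s$, with the following property. Put $k=t+h$ and $x=\ell+n+h$. Every event $A\subseteq A_0$ determined by $\RY_1^t$ contains an event $B$ determined by $\RY_1^k$ such that
\begin{equation}\label{cost}
\Prob(B,X_k=x)\ge\Prob(A)\exp\big(-\Lambda_0(n)-T(\log2+\lambda w^2/2)-Cn\big).
\end{equation}
On $B$ we have $\pi_k(x)>0$ and
\begin{equation}\label{ratio}
\pi_k(x-i)\le\varepsilon\,e^{\lambda T(j+1-i)}\,\pi_k(x-i+1),\qquad 1\le i\le j+1 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:window}]
One of the events $A_0\cap\{\max I_t<\ell+n\}$ and $A_0\cap\{\min I_t>\ell\}$ has probability at least $e^{-Cn}$. The reflection preserves $A_0$ and the class of window decoders, so we may assume that it is the first. Call it $A$, and apply Lemma \ref{run} with $w=\bar\kappa$, $j=0$ and a small $\varepsilon$.

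On $B$ we have $\max I_k\le x-1$, so the decoder outputs $1$ whenever $Y_{k+1}>x-\frac12$. Let $\pi^-$ be the normalized restriction of $\pi_k$ to $(-\infty,x]$. By (\ref{ratio}) and log-concavity, $\|\pi^--\delta_x\|\le4\varepsilon$. Also $\pi^-\preceq\pi_k$ and $\theta(\delta_x)=x+\frac12$. For $\varepsilon$ small enough, Lemma \ref{thr}(b),(c) gives $\theta(\pi_k)\ge x$.

The two decoders therefore disagree on $(\theta(\pi_k)-\frac12,\theta(\pi_k))$. By (\ref{excess}) and Lemma \ref{thr}(a), the excess at time $k$ is at least $c\,\Prob(B)$. By (\ref{kappa}),
\[
T(\log2+\lambda\bar\kappa^2/2)=\lambda T\bar\kappa(\bar\kappa+\tfrac12)=\lambda\bar\kappa n^2/4+O(1).
\]
So (\ref{cost}) bounds the excess from below by $e^{-\Lambda_{\bar\kappa}(n)-Cn}$. As $s$ is arbitrary, this holds for every $k\ge n+h$. Average over $k$ and use $p_{\infty,k}\to p_\infty$.
\end{proof}

For Theorem \ref{th:gap} at large noise, the optimal run ends while the lost path still has a very small posterior probability. We must then check that its effect on the threshold is not cancelled by states discarded on the other side.

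\begin{proof}[Proof of the lower bound in Theorem \ref{th:gap}]
Let $n$ be large, and take any $r$ large enough that $\Prob(D_r=0)\ge c$. Put $s=r+n^4$, $j=\lfloor\kappa\rfloor$ and $\omega=e^{-\lambda n^3/50}$.

\emph{Step 1: three recursions.} Let $a_\tau=\min I_\tau$. Starting from $\alpha_r=\alpha^+_r=\alpha^0_r=\mu_r$, define
\[
\alpha_\tau=g_{Y_\tau}\alpha_{\tau-1}^*,\qquad
\alpha^+_\tau=\ind_{[a_\tau,\infty)}\,g_{Y_\tau}(\alpha^+_{\tau-1})^*,\qquad
\alpha^0_\tau=\ind_{I_\tau}\,g_{Y_\tau}(\alpha^0_{\tau-1})^* .
\]
Their normalizations are the exact filter $\pi'_\tau$ restarted from $\mu_r$, a vector $\pi^+_\tau\in\M$, and $\mu_\tau$. By induction $\alpha^0_\tau\le\alpha^+_\tau\le\alpha_\tau$ pointwise, $\alpha^0_\tau\preceq\alpha^+_\tau$ and $\alpha_\tau\preceq\alpha^+_\tau$. In particular $\rho_\tau=\alpha^+_\tau/\alpha_\tau$ is nondecreasing on the support of $\alpha_\tau$.

\emph{Step 2: the event.} Put $W=1-\|\alpha^0_t\|/\|\alpha_t\|$. This is the variable of Lemma \ref{prune} for the time interval $[r,t]$. That lemma, (\ref{dom}) and Markov's inequality give $\Prob(D_r=0,W>\omega)\le\omega$, because $1/24>2/50$. By Lemma \ref{tube}, $\Prob(\{D_r=0\}\cap A_0)\ge e^{-Cn}$. Hence $A_0\cap\{W\le\omega\}$ has probability at least $e^{-Cn}$. By reflection symmetry so has
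\[
A=A_0\cap\{W\le\omega\}\cap\{\max I_t<\ell+n\},
\]
with a larger $C$. Apply Lemma \ref{run} to $A$, with $w=\kappa$ and $\varepsilon=1/e$. On $B$, (\ref{ratio}), log-concavity and (\ref{tail}) give
\begin{equation}\label{S}
m(\pi_k)\ge x-j,\qquad S:=\max_{i\ge x}\pi_k(i)\ge S_0:=\eta\,e^{-\lambda Tj(j+1)/2}.
\end{equation}
Let $\Omega_0$ be the event that $\|\pi'_\tau-\pi_\tau\|>\omega$ for $\tau=t$ or $\tau=k$. Proposition \ref{comp}, in the case of infinitely many states, gives $\Prob(\Omega_0)\le e^{-cn^4}$.

\emph{Step 3: discarding on the left is negligible.} Work on $B\setminus\Omega_0$ and put $m=m(\pi_t)$. We have $\pi'_t(m)\ge\eta/2$ and $\pi'_t(m)(1-\rho_t(m))\le W\le\omega$. Thus $\rho_t\ge1-C\omega$ at all states $i\ge m$, and in particular $a_t\le m$.

A path that ends at time $k$ in $[m+h,\infty)$ is, at each $\tau\in[t,k]$, at least $m+\tau-t\ge a_\tau$. It is not cut on the left during this interval. Hence $\rho_k\ge1-C\omega$ at all states $i\ge m+h$.

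Lemma \ref{tube} gives $m+h\le x-n/2+C$. By (\ref{S}) and (\ref{tail}), the mass of $\pi_k$ below $m+h$ is at most $e^{-cn^3}$. The same then holds for $\pi'_k$, and we conclude that
\begin{equation}\label{close}
\|\pi_k^+-\pi_k\|\le e^{-cn^3}.
\end{equation}

\emph{Step 4: conclusion.} By (\ref{close}), (\ref{S}) and (\ref{tail}), $m(\pi_k^+)\ge x-C$. We also have $\mu_k\preceq\pi_k^+$ and $\max I_k<x$. Lemma \ref{thr}(d),(b) gives
\[
\theta(\pi_k)-\theta(\mu_k)\ge cS-Ce^{-cn^3}.
\]
Since $S\ge S_0\ge e^{-Cn^2}$, we have $\Delta_k\ge cS$ on $B\setminus\Omega_0$. Now $S^2\ge S_0\,\pi_k(x)$ on $B$, and both $B$ and $x$ are determined by $\RY_1^k$. So (\ref{quad}) yields
\[
p_{n,k}-p_{\infty,k}\ge cS_0\,\Prob(B,X_k=x)-Ce^{-cn^4}.
\]
Finally $\psi(\kappa)=(2j+1)\kappa-j(j+1)$, so by (\ref{kappa})
\[
T\Big(\log2+\frac{\lambda\kappa^2}2+\frac{\lambda j(j+1)}2\Big)=\lambda T\kappa\Big(\kappa+j+\frac12\Big)=\frac{\lambda\kappa n^2}4+O(1).
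\]
Together with (\ref{cost}) this gives $p_{n,k}-p_{\infty,k}\ge e^{-\Lambda_\kappa(n)-Cn}$. Let $r\to\infty$.
\end{proof}

\section{Appendix}
\subsection{Proof of Lemma \ref{order}}
The relation $\mu\preceq\mu(\cdot-1)$ holds for $\delta_x$, for $g_y$ and for indicators of intervals. It is preserved by products and by $\mu\mapsto\mu^*$. This proves log-concavity.

Step 2 of the algorithm preserves $\preceq$. Step 3 restricts $\nu$ to $[a,a+n-1]$, where $a=a(\nu)$ is the least integer with $\nu(a)>0$ and $\nu(a)\ge\nu(a+n)$. Let $\nu\preceq\nu'$ and $a'=a(\nu')$. Then
\[
\nu(a'+n)\nu'(a')\le\nu(a')\nu'(a'+n)\le\nu(a')\nu'(a').
\]
If $\nu(a')>0$, this gives $a(\nu)\le a'$. If $\nu(a')=0$, the order forces $\nu$ to vanish on $[a',\infty)$, and again $a(\nu)\le a'$. The indicators of the two intervals are thus ordered, and so are the restrictions. \qed

\subsection{Proof of Lemma \ref{curv}}
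Call the left side of (\ref{J}) $J_\mu(a,b)$. It is linear in $f$ and vanishes for affine $f$, so normalization does not affect it. The points $b-w$ and $(a+b)/2+w$ lie in $[a,b]$, where $f$ is above its chord. Hence $J_\mu(a,b)\ge0$.

Let $J_d$ be the infimum of $J_\mu(a,b)$ over $\mu\in\M$ and states with $b-a\ge d$. Take $d>\lceil2w\rceil$. Every element of $\M$ with at least two states is proportional to a restriction of some $g_y\mu^*$ with $\mu\in\M$. Restriction does not change $J$ at the remaining states, so it suffices to treat $g_y\mu^*$.

Let $f$ and $f^*$ interpolate $\log\mu$ and $\log\mu^*$. Choose $a'\in\{a-1,a\}$ and $b'\in\{b-1,b\}$ with $\mu^*(a)\le2\mu(a')$ and $\mu^*(b)\le2\mu(b')$. Then $b'-a'\ge d-1$. At integers, $f^*(i)\ge\max\{f(i-1),f(i)\}$. By interpolation, $f^*(z)\ge f(z')$ whenever $z-1\le z'\le z$ and both are defined. Therefore
\[
J_{\mu^*}(a,b)\ge J_\mu(a',b')-2\log2\ge J_{d-1}-2\log2 .
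\]
Multiplication by $g_y$ adds to $f^*$ the function $-\lambda\psi/2$ and an affine function. Since $z^2\le\psi(z)\le z^2+\frac14$, it increases $J$ by at least
\[
\frac\lambda2\Big[\frac32b^2+\frac12a^2-(b-w)^2-\Big(\frac{a+b}2+w\Big)^2-\frac12\Big]
\ge\lambda\Big(\frac{d^2}8+\frac{wd}2-w^2-\frac14\Big).
\]
Thus $J_d\ge J_{d-1}+\lambda(d^2/8+wd/2)-C$. Summing from $J_{\lceil2w\rceil}\ge0$ gives (\ref{J}).

For (\ref{tail}), take $w=0$ and $\{a,b\}=\{i,m(\mu)\}$. Then $2J_\mu(a,b)\le f(m(\mu))-f(i)\le-f(i)$, which gives the tail bound. A fixed interval around $m(\mu)$ then carries half of the mass, which gives $\eta$. \qed

\subsection{Proof of Lemma \ref{thr}}
(a) Put $m=m(\mu)$, $v=y-m-\frac12$, $z_i=i-m-\frac12$ and $c_i=\mu(i-1)-\mu(i)$. Summation by parts gives
\[
H(v):=\frac{2\varphi_\mu(y)}{\gamma(v)}=\sum_ic_i\,e^{\lambda z_iv-\lambda z_i^2/2}.
\]
We have $c_iz_i\ge0$ and $|z_i|\ge\frac12$, so each term is nondecreasing in $v$. On each side of $0$ the $|c_i|$ sum to $\mu(m)\le1$. By (\ref{tail}), on each side those with $|z_i|\le C$ sum to at least $\eta/2$. Hence $H(v)\ge ce^{\lambda v/2}-1$ for $v\ge0$, and $H(v)\le1-ce^{-\lambda v/2}$ for $v\le0$. Also $H'$ is bounded below on each bounded interval, by a positive constant independent of $\mu$. This proves (a).

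(b) Let $\delta$ be the left side. Take $y$ between the two thresholds, at distance $\delta$ from $\theta(\pi)$. Then $\varphi_\pi(y)\varphi_\mu(y)\le0$, so
\[
c\delta\le|\varphi_\pi(y)|\le|\varphi_\pi(y)-\varphi_\mu(y)|\le C\|\pi-\mu\|.
\]

(c) Put $y=\theta(\mu)$ and $b(i)=e^{\lambda(y-i-1/2)}-1$, a decreasing function. Let $\bar\mu\preceq\bar\pi$ be the normalizations of $g_y\mu$ and $g_y\pi$, and let $Q=\sum_i\pi(i)\gamma(y-i)$. Since $\sum_i\bar\mu(i)b(i)=0$,
\[
-2\varphi_\pi(y)=Q\sum_i\big(b(i-1)-b(i)\big)\big(\bar\pi[i,\infty)-\bar\mu[i,\infty)\big).
\]
All terms are nonnegative, which gives (c).

(d) We may assume $\theta(\pi)-y<1$, so that $|m(\pi)-y|\le C$. Since $y+\frac12\le x\le m(\pi)+M$, both $x$ and $x'=\max\{x,m(\pi)\}$ are within a constant of $y$. Keeping only the term $i=x$ above gives
\[
-2\varphi_\pi(y)\ge\big(b(x-1)-b(x)\big)\pi(x')\gamma(y-x')\ge c\max_{i\ge x}\pi(i).
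\]
The Lipschitz bound on $\varphi_\pi$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{track}}
Write $\mu=\mu_k$, $m=m(\mu)$, $y=Y_{k+1}$, $\nu=\nu_{k+1}$ and $m'=m(\nu)$. Step 3 keeps the mode, so $m'=m(\mu_{k+1})$. Unimodality gives $\mu^*(i+1)\le2\mu^*(i)$ for $i\ge m$, and $\mu^*(i+1)\ge\mu^*(i)/2$ for $i\le m$. Also $g_y(i+1)/g_y(i)=e^{\lambda(y-i-1/2)}$.

If $m'>m$, then $\nu(m')\ge\nu(m'-1)$ gives $m'\le y+\frac12+\sigma^2\log2$. If $m'\le m$, then $\nu(m'+1)\le\nu(m')$ gives $m'\ge y-\frac12-\sigma^2\log2$. This proves (a).

By (a), $|D_{k+1}|\le\max\{|D_k|-\xi,\,|N_{k+1}|+C\}$, where $\xi=U_k$ if $D_k\ge0$ and $\xi=1-U_k$ otherwise. Hence
\begin{equation}\label{drift}
\E(V_{k+1}|\F_k)\le aV_k+C,\qquad a=(1+e^{-1})/2<1 .
\end{equation}

Next, $\nu(m)=\nu(m+1)$ for a value $y=y_0$ with $|y_0-m-\frac12|\le\sigma^2\log2$. By log-concavity of $\mu^*$, we have $m'=m$ for $y\in(y_0-1,y_0)$ and $m'=m+1$ for $y\in(y_0,y_0+1)$. So on $\{|D_k|\le R\}$ each of the increments $-1,0,1$ of $D_k$ has conditional probability at least a positive constant depending only on $R$ and $\sigma$. Together with (\ref{drift}), this proves (b).

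For (c) and (d) we use the standard weighting argument of \cite{HM}. In case (d), replace $V_k$ by $V_k+V'_k$. Let $G_k$ be the target event at time $k$. By (\ref{drift}) there is $b$ with $\E(V_{k+h}|\F_k)\le aV_k+b$ for all $h\ge1$. Put $R=2b/(1-a)$. By the previous paragraph there are $h$ and $\delta>0$ such that $\Prob(G_{k+h}|\F_k)\ge\delta$ on $\{V_k\le R\}$. They depend on $n$ only in case (d). With $M=2b/\delta$,
\[
\E\big((V_{k+h}+M)\ind_{G_{k+h}^c}\big|\F_k\big)\le
\begin{cases}aV_k+(1-\delta/2)M,&V_k\le R,\\ \frac{1+a}2V_k+M,&V_k>R.\end{cases}
\]
In both cases this is at most a fixed fraction, less than $1$, of $V_k+M$. Iteration proves both claims. \qed

\subsection{Proof of Lemma \ref{stab}}
Let $X'$ be a conditionally independent copy of the path $X$ given $\RY_1^k$. Given the observations, $X$ and $X'$ are Markov chains with the same transitions. From the starting point $x$, the endpoint has law $\pi_k^{\delta_x}$. Couple the chains at their first meeting and average over $X'_0$. This gives
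\[
\E_\mu\|\pi_k^\mu-\pi_k^{\delta_{X_0}}\|\le2\,\Prob(X_i\ne X'_i\text{ for all }i\le k).
\]
Consider the $L=\lfloor k/b\rfloor-1$ blocks $[t,t+b]$, $t=b,2b,\dots,Lb$. Call a block good for $X$ if
\[
2R\le X_{t+b}-X_t\le b-2R,\qquad|Y_t-X_t|\le R,\qquad|Y_{t+i}-X_t|\le2b\quad(0<i<b).
\]
These events are independent for different blocks. Choose the integer $R$, and then $b$, so that each has probability at least $7/8$. The pairs $(X,\RY_1^k)$ and $(X',\RY_1^k)$ have the same law. So, outside an event of probability $2e^{-cL}$, at least $L/2$ blocks are good for both paths.

Condition on the observations and on both paths at all block endpoints. This determines which blocks are good, and makes the bridges inside the blocks independent. In a good block every admissible bridge has probability at least $\delta=2^{-b}e^{-9\lambda b^3/2}$.

In a block that is good for both paths, $|X_t-X'_t|\le2R$, and each bridge has at least $2R$ ones and $2R$ zeros. If the lower path takes its ones first and the upper path its zeros first, they meet. The probability of never meeting is thus at most $2e^{-cL}+(1-\delta^2)^{L/2}$. \qed

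\subsection{Proof of Lemma \ref{prune}}
The vector $\mu_k$ is the law of $X_k$ given $\RY_1^k$ and given that $X_t\in I_t$ for all $t\le k$. Hence $\|\mu_k-\pi_k^\mu\|\le2W_k$.

Write $W_k=\sum_{t=1}^kS_t$, where $S_t$ is the posterior probability that the path first leaves the windows at time $t$. Condition on $\RY_1^t$. We may assume that a state $b$ of $\nu=\nu_t$ is discarded, since otherwise $S_t=0$. By symmetry, suppose that the support is $[a,b]$, with $b-a=n$ and $\nu(b)\le\nu(a)$. Let $f\le0$ interpolate $\log\nu$. Lemma \ref{curv}, with $w=0$ and $w=\kappa$, gives
\begin{equation}\label{edge}
f(b)\le-\lambda n^3/24+Cn,\qquad 2f(b)-f(b-\kappa)\le-\Lambda_\kappa(n)+Cn .
\end{equation}
Given $\RY_1^t$ and no earlier exit, $X_t$ has law $\nu$. So $\E(S_t|\RY_1^t)\le\nu(b)$, which proves the bound on $\E_\mu W_k$.

Put $H=k-t$, and let $\beta_i(y)$, $y\in\mathbb R^H$, be the density of the remaining observations given $X_t=i$. Bayes' rule gives $S_t\le\widetilde S_t:=\nu(b)\beta_b/\sum_i\nu(i)\beta_i$. Therefore
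\begin{equation}\label{second}
\E(S_t^2|\RY_1^t)\le\E\big(\ind_{\{\text{first exit at }t\}}\widetilde S_t\,\big|\,\RY_1^t\big)\le\nu(b)^2\int\frac{\beta_b^2}{\sum_i\nu(i)\beta_i}\,dy .
\end{equation}

For $u\in\{0,1\}^H$, let $z_\tau$ count the zeros among its first $\tau$ bits. Change the first $i$ zeros of $u$ to ones (all of them, if there are fewer), and start the resulting path from $b-i$. After $\tau$ steps it lies $(i-z_\tau)^+$ below the path from $b$ with input $u$. Let $F_{u,i}(y)$ be the density of the observations along the modified path. The modification is at most $(H+1)^i$-to-one. Writing $\langle\cdot\rangle$ for the uniform average over $u$, we have
\[
\beta_b=\langle F_{u,0}\rangle,\qquad\beta_{b-i}\ge(H+1)^{-i}\langle F_{u,i}\rangle .
\]
Let $j=\lfloor\kappa\rfloor$, $v=\kappa-j$ and $G_u=F_{u,j}^{1-v}F_{u,j+1}^v$. Keep the terms $b-j$ and $b-j-1$ in the denominator of (\ref{second}), and bound their sum below by the weighted geometric mean, for each $u$. This gives
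\[
\sum_i\nu(i)\beta_i\ge(H+1)^{-j-1}e^{f(b-\kappa)}\langle G_u\rangle .
\]
By the Cauchy--Schwarz inequality, (\ref{second}) is at most
\begin{equation}\label{CS}
(H+1)^{j+1}e^{2f(b)-f(b-\kappa)}\Big\langle\int F_{u,0}^2/G_u\,dy\Big\rangle .
\end{equation}

Put $d_\tau=(\kappa-z_\tau)^+$. The offsets $(j-z_\tau)^+$ and $(j+1-z_\tau)^+$, with weights $1-v$ and $v$, have mean $d_\tau$ and mean square $\psi(d_\tau)$. In terms of the noise $N_1,\dots,N_H$ along the unmodified path,
\[
F_{u,0}/G_u=\exp\Big(\lambda\sum_\tau\big(d_\tau N_\tau+\psi(d_\tau)/2\big)\Big).
\]
Its Gaussian mean is
\[
\int F_{u,0}^2/G_u\,dy=\exp\Big(\frac\lambda2\sum_\tau\big(d_\tau^2+\psi(d_\tau)\big)\Big)\le2^{\#\{\tau\ge1:\,z_\tau\le j\}},
\]
where the inequality uses $d_\tau\le\kappa$ and (\ref{kappa}). For $l\le H$, the exponent on the right is at least $l$ for a proportion at most $(l+1)^j2^{-l}$ of the words $u$. The average in (\ref{CS}) is thus at most $(H+1)^{j+1}$. Combine this with (\ref{edge}) and $W_k^2\le k\sum_tS_t^2$. \qed

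\subsection{Proof of Lemma \ref{tube}}
On the cube $[-\frac12,\frac12]^n$, the function $\sum_iiz_i$ has a range of length at most $n^2$. Some interval of length $n$ therefore has a preimage of volume at least $1/n$. Subtracting one of its points moves this preimage into $\mathcal T$. So $\mathcal T$ has volume at least $1/n$.

Lemma \ref{track}(b) for the exact filter gives a constant $R$ with $\Prob(G,|X_s-\ell|\le R)\ge c'/2$. On this event, $n$ alternating input bits keep $X_{s+i}$ within $R+1$ of $\ell+i/2$. The conditional density of $(Y_{s+i}-\ell-i/2)_i$ on $\mathcal T$ is thus at least $e^{-Cn}$. This proves the first claim.

The bound on $m(\pi_t)$ follows from Lemma \ref{track}(a). Finally, start the unnormalized recursion from $\pi_s$. Its total weight at time $t$ is at most $2^n$. On $A_0$ the all-one path from $\ell$ has weight at least
\[
\eta\exp\Big(-\frac\lambda2\sum_{i=1}^n(z_i-i/2)^2\Big)\ge\eta\exp\Big(-\frac\lambda8\sum_{i=1}^ni^2-\lambda n\Big)\ge e^{-\Lambda_0(n)-Cn}.
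\]
This proves the last claim. \qed

\subsection{Proof of Lemma \ref{run}}
For $\tau\ge s$ put $x_\tau=\ell+\tau-s$ and $\xi_\tau=Y_\tau-x_\tau$. For $1\le i\le j+1$ define
\[
\zeta^i_s=1,\qquad\zeta^i_\tau=(1+\zeta^i_{\tau-1})\,e^{-\lambda(\xi_\tau+i-1/2)}.
\]
We claim that $\pi_\tau(x_\tau-i)\le\zeta^i_\tau\,\pi_\tau(x_\tau-i+1)$. This holds at time $s$ because $\ell$ is a mode. If it holds at time $\tau-1$, then
\[
\pi_{\tau-1}^*(x_\tau-i)\le(1+\zeta^i_{\tau-1})\,\pi_{\tau-1}(x_{\tau-1}-i+1)\le(1+\zeta^i_{\tau-1})\,\pi_{\tau-1}^*(x_\tau-i+1),
\]
and multiplication by $g_{Y_\tau}$ gives it at time $\tau$.

On $A_0$ we have $\xi_{s+l}\ge-l/2-1$ for $1\le l\le n$. Hence $\zeta^i_t\le e^{\lambda n^2/4+Cn}$. Choose $M>0$ with $e^{-\lambda M}\le\varepsilon/2$. Let $B$ be the part of $A$ on which
\[
\max_{l\le T}\Big|\sum_{\tau=t+1}^{t+l}(\xi_\tau-w)\Big|\le2\sigma\sqrt T,\qquad\xi_\tau\ge M\quad(t+T<\tau\le t+h).
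\]
We have $\sqrt T=O(n)$, $w+i-\frac12>0$ and $n^2/4\le T(w+j+\frac12)$. Solving the linear recursion therefore gives, on $B$,
\[
\zeta^i_{t+T}\le e^{Cn}\Big(e^{\lambda n^2/4-\lambda T(w+i-1/2)}+T\Big)\le e^{\lambda T(j+1-i)+C'n}.
\]
Each later step replaces $\zeta$ by at most $\varepsilon\max\{1,\zeta\}$. With $h=T+\lceil C'n\rceil+1$ we obtain (\ref{ratio}). Also $\pi_k(x)>0$, because $\pi_t(\ell+n)>0$.

By Lemma \ref{tube}, $\Prob(A,X_t=\ell+n)\ge\Prob(A)e^{-\Lambda_0(n)-Cn}$. The next $h$ bits are all ones with probability $2^{-h}$, and then $X_k=x$ and $\xi_\tau=N_\tau$ for $t<\tau\le k$.

If the first $T$ of these noises had mean $w$, the condition on the partial sums would have probability at least $3/4$, by Kolmogorov's inequality. Under that condition the true density is at least $e^{-\lambda Tw^2/2-Cn}$ times the shifted one. The last $h-T$ conditions have probability at least $e^{-Cn}$. Multiplying these bounds gives (\ref{cost}). \qed

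\end{document}
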